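\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Ker}{\mathrm{Ker}}

\title{The spherical section constants of Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recovery analysis of the generalized error function penalty uses the spherical section constant $\Delta_q(A)$ of the measurement matrix, with the exponent $q>1$ left free. In this paper, we compute this constant for $m\times N$ Gaussian matrices, up to a factor $1+o(1)$, whenever $N/m\to\infty$ and $\log N=o(m)$. For $1<q<2$ it is $c(q)\,m/(2\log(N/m))$, where $c(q)$ is explicit in the root of one scalar equation. This gives the sharp constant in the Kashin--Garnaev--Gluskin estimate for the $\ell_q$ radius of a random section of the $\ell_1$ ball. We also identify the extremal kernel vectors: their magnitudes form a plateau, a gap and a power-law tail. As a consequence, the classical exponent $q=2$ is not the best one. It certifies $k$-sparse recovery from $8k\log(N/m)$ measurements, whereas $q=5/3$ needs fewer than $6.2k\log(N/m)$.
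\end{abstract}

\section{Introduction}

In sparse recovery, a vector $\mathbf{x}\in\mathbb{R}^N$ with at most $k$ nonzero entries has to be found from $m\ll N$ measurements $\mathbf{y}=A\mathbf{x}$. Success depends on the kernel of $A$, which should contain no nearly sparse vector. A scale-free way to quantify this is the $q$-ratio sparsity \cite{lopes,zhouyu}
\begin{align*}
s_q(\bv)=\left(\norm{\bv}_1/\norm{\bv}_q\right)^{\frac{q}{q-1}},\qquad 1<q\leq\infty .
\end{align*}
It is nonincreasing in $q$, and it equals $k$ when $\bv$ has $k$ nonzero entries of equal magnitude.

Zhou \cite{zhou} proposed the generalized error function (GERF) penalty $J_{p,\sigma}(\mathbf{x})=\sum_j\int_0^{|x_j|}e^{-(\tau/\sigma)^p}d\tau$. For its analysis, that paper introduced the spherical section constant
\begin{align*}
\Delta_q(A)=\min_{\bv\in\Ker(A)\setminus\{\mathbf{0}\}}s_q(\bv).
\end{align*}
Proposition 2 and Theorem 3 of \cite{zhou} state that if
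\begin{align}
k<2^{\frac{q}{1-q}}\Delta_q(A) \label{condition}
\end{align}
for some $q\in(1,\infty]$, then $\mathbf{x}$ is the sparsest solution and the GERF minimizers converge to it as $\sigma\to0$. The earlier analyses \cite{zhang,malek} used only $q=2$.

The constant $\Delta_q(A)$ is not evaluated for any matrix in \cite{zhou}. We therefore ask: \emph{what is $\Delta_q(A)$ for a Gaussian matrix, and is any exponent better than $q=2$?} The two factors in (\ref{condition}) move in opposite directions as $q$ varies, and $\Delta_q(A)$ has the same order for all $q\in(1,2]$. Hence the comparison requires the leading constant.

\subsection{Contribution}
Write $\kappa=m/(2\log(N/m))$, and let $N/m$ and $\kappa$ tend to infinity at arbitrary rates. Our results are the following.
\begin{enumerate}
\item[(i)] For $1<q<2$, we prove that $\Delta_q(A)/\kappa\to c(q)$ in probability, with $c(q)$ given in (\ref{constant}). Together with the simpler case $q\geq2$, this determines $\Delta_q(A)$ for every exponent (Theorem \ref{main}).
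\item[(ii)] For $1<q<2$, we find the limiting distribution of the magnitudes of the minimizing vectors (Theorem \ref{shape}).
\item[(iii)] We obtain the sharp number of measurements at which (\ref{condition}) starts to hold, and show that $q=2$ is suboptimal (Corollary \ref{threshold}).
\end{enumerate}

\subsection{Related Work}
The $\ell_q$ radius of the section of the unit $\ell_1$ ball by $\Ker(A)$ is $\Delta_q(A)^{1/q-1}$. Its order for $1<q\leq2$ goes back to Kashin \cite{kashin} and Garnaev and Gluskin \cite{gg}; see \cite{fpru} for a modern treatment. The best leading constant that we know of comes from Gordon's escape theorem \cite{gordon}, which gives $\Delta_q(A)\geq\Delta_2(A)\geq(1-o(1))\kappa$. We show that this is not sharp for any $q<2$. Recent results on random sections \cite{gltv,mourtada} concern the Euclidean radius. Sharp restricted isometry constants of Gaussian matrices were obtained in \cite{djpy} for a fixed sparsity, while our extremal vectors have unbounded support. Donoho and Tanner \cite{dt} found the sufficient constant $2e$ for uniform $\ell_1$ recovery by counting faces of polytopes.

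Several ideas in the proofs come from other areas.
\begin{itemize}
\item We take a union bound at every level of a hierarchy, as in Derrida's generalized random energy model \cite{derrida}. The resulting inequality resembles the Crisanti--Sommers functional \cite{cs}.
\item Our construction combines the two encoders of sparse regression codes, namely exhaustive search \cite{vjt} and successive greedy selection \cite{vst}.
\item Boosting a weak second moment bound by concentration is due to Frieze \cite{frieze}.
\end{itemize}
The new ingredients are the kernel inequality of Proposition \ref{kernel} and the profile and weight that make it an equality.

\subsection{Terminologies and Outline}
The columns $\mathbf{a}_1,\dots,\mathbf{a}_N$ of $A$ are independent $N(0,\mathrm{I}_m/m)$ vectors. All limits are taken along a sequence of sizes with
\begin{align*}
\Lambda:=\log(N/m)\to\infty,\qquad \kappa=m/(2\Lambda)\to\infty .
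\end{align*}
In particular $\kappa=o(m)$. An event holds with high probability (w.h.p.) if its probability tends to one. The number of nonzero entries of $\bw$ is $\norm{\bw}_0$.

Section 2 defines the extremal profile. Section 3 bounds $\Delta_q(A)$ from below. Section 4 constructs matching kernel vectors and derives the main theorems. Section 5 compares the exponents, and Section 6 concludes.

\section{Proposed Profile}

Until Section 4.3 we fix $1<q<2$ and put $a=q-1$ and $b=2-q$, so that $a+b=1$ and $q-b=2a$. For $\theta\in(0,1)$, let
\begin{align*}
u=\theta-1-\log\theta,\qquad \gamma=\frac{1-\theta}{\log(1/\theta)},\qquad
\rho=(\theta/\gamma)^{1/b},\qquad \omega=q-2a\gamma .
\end{align*}
Since $\theta<\gamma<1$, we have $0<\rho<1$ and $\omega-b=2a(1-\gamma)>0$. We choose $\theta$ to be a root of
\begin{align}
q\rho^b-b\rho=2a\left(\theta+\sqrt{\theta u}\right). \label{root}
\end{align}
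Such a root exists. As $\theta\to0$, the left side is $O(\theta\log(1/\theta))$, while the right side has order $\sqrt{\theta\log(1/\theta)}$. At $\theta=1-\epsilon$, we have $\rho^b=1-\epsilon/2+O(\epsilon^2)$ and $u=\epsilon^2/2+O(\epsilon^3)$. There the left side exceeds the right side by $a(3/2-\sqrt2)\epsilon+O(\epsilon^2)>0$. Any root may be used below, and it will turn out that there is only one.

\begin{definition}
Let $R(z)=(\omega z^b-bz)/(2a)$, which is positive on $(0,1]$. The profile $\nu$ is the measure on $(0,\infty)$ consisting of an atom of mass $u$ at $1$ and the density $\varphi(z)=bR(z)/z^2$ on $(0,\rho)$. We set
\begin{align}
c(q)=\left(u+\sqrt{\theta u}+\frac{b\rho}{2}\right)\left(\frac{q}{\omega}\right)^{1/a}. \label{constant}
\end{align}
\end{definition}

\noindent{\bf Remark.} A vector with this profile has about $\kappa\nu(I)$ entries with magnitude in an interval $I$. It has a plateau at height $1$, a gap $(\rho,1)$, and a tail whose $j$-th entry decays like $j^{-1/(q-1)}$.

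\subsection{Properties of the Profile}
Since $\omega\rho^b=q\rho^b-2a\theta$, equation (\ref{root}) is the first of the identities
\begin{align}
R(\rho)=\sqrt{\theta u},\qquad R'(z)=\frac{bR(z)}{z}-\frac b2 . \label{ode}
\end{align}
The second follows by differentiation.

\begin{lemma}\label{moments}
The moments $L=\int z\,d\nu$ and $Q=\int z^q\,d\nu$ satisfy
\begin{align*}
L=u+\sqrt{\theta u}+b\rho/2,\qquad \omega L=qQ,\qquad c(q)=(L^q/Q)^{1/a}.
\end{align*}
\end{lemma}

{\bf Proof.} By (\ref{ode}), $z\varphi(z)=R'(z)+b/2$, which gives $L$. It also follows from (\ref{ode}) that $(\omega z-qz^q)\varphi(z)=2a\,(R(z)^2z^{-b})'$. Therefore
\begin{align*}
\omega L-qQ=(\omega-q)u+2a\,\theta u\rho^{-b}=-2a\gamma u+2a\gamma u=0.
\end{align*}
The last identity follows from the first two.

\subsection{A Scalar Minimization Problem}
The optimality of $\nu$ will be certified with the functions
\begin{align*}
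f(z)=\frac{\omega z-z^q}{a},\qquad
\mu(z)=f(z)-\frac{zf'(z)}{2}=\frac{\omega z-bz^q}{2a}=z^aR(z).
\end{align*}
Note that $\mu$ is strictly concave, $\mu(1)=1-\gamma$, and $f(z)-\mu(z)=\mu(z)-z^q$. Put $t_*=\rho^b=\theta/\gamma$. Let $Z(t)=t^{1/b}$ for $0<t<t_*$ and $Z(t)=1$ for $t\geq t_*$.

\begin{lemma}\label{scalar}
There is $\bar z\in(\rho,1)$ such that $\mu'>0$ on $(0,\bar z]$ and $\mu(\bar z)=\mu(1)$. For $z,t>0$, define
\begin{align*}
\psi(z)=\mu(\min\{z,\bar z\}),\qquad
H(z,t)=\frac{\psi(z)}{t}+\frac{\psi(z)(f(z)-\psi(z))}{z^2},
\end{align*}
and let $W(t)=\inf_{z>0}H(z,t)$. Then:
\begin{enumerate}
\item[(a)] $W(t)=H(Z(t),t)$. For $t\neq t_*$, every minimizing sequence of $H(\cdot,t)$ converges to $Z(t)$.
\item[(b)] $\int g\,d\nu=\int_0^{1/\gamma}g(Z(t))\,\psi(Z(t))\,Z(t)^{-2}\,dt$ for every $\nu$-integrable $g$.
\item[(c)] $W$ is bounded and $\int_0^{1/\gamma}W(t)\,dt=Q$.
\end{enumerate}
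\end{lemma}

{\bf Proof.} Let $G$ be defined like $H$, with $\mu$ in place of $\psi$. Explicitly,
$G(z,t)=\mu(z)/t+(\omega-bz^a)(\omega-qz^a)/(4a^2)$. Direct calculation gives
\begin{gather}
\partial_zG(z,t)=\mu'(z)\left(t^{-1}-z^{-b}\right), \label{Gderiv}\\
G(z,z^b)=\frac{\mu(z)^2}{z^2}=\frac{R(z)^2}{z^{2b}},\qquad
G(1,t)=(1-\gamma)\left(t^{-1}-\gamma\right). \label{Gvalues}
\end{gather}
Using (\ref{ode}) and $\gamma u=(1-\theta)(1-\gamma)$, we find $G(\rho,t_*)=\gamma^2u/\theta=G(1,t_*)$. Hence
\begin{align*}
\int_\rho^1\mu'(z)\left(\rho^{-b}-z^{-b}\right)dz=0.
\end{align*}
The second factor is positive and strictly increasing. Thus the decreasing function $\mu'$ changes sign at some $z_*\in(\rho,1)$, and the integral is strictly less than $(\rho^{-b}-z_*^{-b})(\mu(1)-\mu(\rho))$. We conclude that $\mu(\rho)<\mu(1)<\mu(z_*)$, which gives $\bar z\in(\rho,z_*)$.

For (a), note first that $H=G$ on $(0,\bar z]$. By (\ref{Gderiv}), the unique minimizer on this interval is $\min\{t^{1/b},\bar z\}$. For $z>\bar z$ we have
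\begin{align*}
\partial_zH(z,t)=2\mu(1)\,(\mu(1)-\mu(z))/z^3,
\end{align*}
so the unique minimizer on $[\bar z,\infty)$ is $1$, where again $H=G$. In particular, the global minimizers at $t=t_*$ are exactly $\rho$ and $1$. Now use
\begin{align*}
H(z,t)=H(z,t_*)+\psi(z)(t^{-1}-t_*^{-1}),\qquad \psi(\rho)<\psi(1)=\max\psi .
\end{align*}
For $t>t_*$ the only global minimizer is $1$. For $t<t_*$ we get $H(1,t)>H(\rho,t)$, so the only one is $t^{1/b}$. Minimizing sequences converge because $H(\cdot,t)$ is continuous, strictly decreasing near $0$ and strictly increasing beyond $1$.

For (b), substitute $t=z^b$ on $(0,t_*)$, which produces the density $\mu(z)z^{-2}\,bz^{-a}=\varphi(z)$. The interval $(t_*,1/\gamma)$ produces the mass $(1-\gamma)(1-\theta)/\gamma=u$ at $1$.

For (c), boundedness follows from (a) and (\ref{Gvalues}). The same formulas show that the integrals of $W$ over $(0,t_*)$ and $(t_*,1/\gamma)$ are $\int_0^\rho\mu\varphi\,dz$ and $(1-\gamma)u$. By Lemma \ref{moments}, their sum is $\int\mu\,d\nu=(\omega L-bQ)/(2a)=Q$.

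\section{Spherical Section Analysis}

In this section, we show that no kernel vector does better than the profile $\nu$. For fixed $K$, and uniformly in $1\leq n\leq\lceil K\kappa\rceil$, we have
\begin{align}
\log\binom Nn\leq n\Lambda+n\log\frac{em}{n}=\frac{mn}{2\kappa}+o(m). \label{count}
\end{align}

\subsection{Sparse Combinations of Columns}
We begin with a standard estimate.

\begin{lemma}\label{upper}
Fix $K>0$ and $\eta\in(0,1)$. W.h.p., for all $\bw\in\mathbb{R}^N$,
\begin{enumerate}
\item[(a)] $\norm{A\bw}_2\leq(\sqrt K+2)\norm{\bw}_2$ if $\norm{\bw}_0\leq\lceil K\kappa\rceil$;
\item[(b)] $\norm{A\bw}_2/\sqrt\kappa\leq(1+2\eta^{1/4})\left(\norm{\bw}_1/\kappa+2\sqrt\eta\right)$ if $\norm{\bw}_\infty\leq\eta$.
\end{enumerate}
\end{lemma}

{\bf Proof.} A fixed submatrix with $n$ columns has operator norm above $1+\sqrt{n/m}+s$ with probability at most $e^{-ms^2/2}$ \cite[Chapter 9]{fr}. Taking $s=\sqrt K+1/2$ and using (\ref{count}) proves (a).

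For (b), sort $\bw$ by decreasing magnitude and cut it into blocks of length $n=\lceil\kappa/\sqrt\eta\rceil$. The $\ell_2$ norms of the blocks sum to at most $\eta\sqrt n+\norm{\bw}_1/\sqrt n$. Apply (a) with $K=\eta^{-1/2}$ to each block.

\medskip
The next lemma limits the cancellation in a sparse combination.

\begin{lemma}\label{levels}
Fix $K,\epsilon>0$, $0<\delta<B$ and $\lambda_1\geq\dots\geq\lambda_J>0$. W.h.p.\ the following holds. Whenever $\bw_1,\dots,\bw_J$ have disjoint supports of total size at most $K\kappa$, and $t_0,\dots,t_J\in[\delta,B]$ satisfy $t_{i-1}-t_i=\norm{\bw_i}_2^2/\lambda_i$, we have
\begin{align*}
\sum_{i=1}^J\lambda_i\log\frac{t_{i-1}}{t_i}\leq
\frac1\kappa\sum_{i=1}^J\lambda_i\norm{\bw_i}_0+\frac{\norm{A(\bw_1+\dots+\bw_J)}_2^2}{t_J}+\epsilon .
\end{align*}
\end{lemma}

{\bf Proof.} Put $E_0=0$, $E_i=\norm{A(\bw_1+\dots+\bw_i)}_2^2/t_i$ and
\begin{align*}
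Y_j=\sum_{i\leq j}\left(\log\frac{t_{i-1}}{t_i}-\frac{E_i-E_{i-1}}{\lambda_i}\right).
\end{align*}
Given $A$, the number $Y_j$ depends only on $\bw_1,\dots,\bw_j$ and $t_j$. For $\mathbf{g}\sim N(0,\mathrm{I}_m/m)$, a fixed $\br$ and $d>0$,
\begin{align*}
\mathbb{E}\exp\left(-\frac{m\norm{\br+s\mathbf{g}}_2^2}{2d}\right)
=\left(\frac{d}{d+s^2}\right)^{m/2}\exp\left(-\frac{m\norm{\br}_2^2}{2(d+s^2)}\right).
\end{align*}
For fixed $\bw_i$, the vectors $A\bw_i$ are independent. Apply this identity successively with $d=\lambda_it_i$ and $s=\norm{\bw_i}_2$, so that $d+s^2=\lambda_it_{i-1}$. We obtain $\mathbb{E}e^{mY_j/2}=1$. With $\xi=\epsilon/(2\lambda_1)$, Markov's inequality gives
\begin{align}
\mathbb{P}(Y_j>n/\kappa+\xi)\leq\exp\left(-\frac{mn}{2\kappa}-\frac{m\xi}{2}\right). \label{markov}
\end{align}

There are at most $\binom Nn J^n$ choices for the first $j$ supports if their total size is $n$. For each choice, $(\bw_1+\dots+\bw_j,t_j)$ lies in the product of an $n$-dimensional ball of radius $\sqrt{\lambda_1B}$ and the interval $[\delta,B]$. On the event of Lemma \ref{upper}(a), $Y_j$ is Lipschitz on this set, with a constant depending only on the fixed parameters. Hence a deterministic net of $e^{O(n+1)}=e^{o(m)}$ points determines $Y_j$ to within $\xi$.

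By (\ref{count}), (\ref{markov}) and a union bound, w.h.p.\ all admissible choices satisfy
\begin{align*}
Y_j\leq\frac1\kappa\sum_{i\leq j}\norm{\bw_i}_0+2\xi,\qquad j=1,\dots,J.
\end{align*}
Multiply by $\lambda_j-\lambda_{j+1}\geq0$, where $\lambda_{J+1}=0$, and sum over $j$. The left sides add up to $\sum_i\lambda_i\log(t_{i-1}/t_i)-E_J$, which proves the lemma.

\subsection{A Kernel Inequality}
The weight $\psi$ of Lemma \ref{scalar} is positive, bounded and nondecreasing. With $\beta=\omega/(2a)$, it satisfies $\psi(z)\leq\beta z$, and $\psi(z)/z\to\beta$ as $z\to0$. The next result uses only these properties.

\begin{proposition}\label{kernel}
Fix $\epsilon>0$ and $0<\delta<B$. For a vector $\bv$ with nonzero magnitudes $z_1\geq z_2\geq\cdots$, put
\begin{align}
t_j=\delta+\frac1\kappa\sum_{i>j}\frac{z_i^2}{\psi(z_i)}. \label{times}
\end{align}
W.h.p., every $\bv\in\Ker(A)$ with $t_0\leq B$ satisfies
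\begin{align*}
\sum_j\psi(z_j)\log\frac{t_{j-1}}{t_j}\leq\frac1\kappa\sum_j\psi(z_j)+\epsilon .
\end{align*}
\end{proposition}

{\bf Proof.} From $t_0\leq B$ we get $\norm{\bv}_1\leq\beta B\kappa$ and $\sum_j\psi(z_j)\leq\beta^2B\kappa$. Fix a small $\eta>0$. Write $\bv=\bv'+\bv''$, where $\bv'$ contains the $n\leq\beta B\kappa/\eta$ entries of magnitude above $\eta$.

On $[\eta,\infty)$, round $\psi$ up to an integer power of $1+\eta$. The result $\tilde\psi$ is nondecreasing and takes finitely many values $\lambda_1>\dots>\lambda_J$. For $j\leq n$, let
\begin{align*}
\tilde t_j=t_n+\frac1\kappa\sum_{j<i\leq n}\frac{z_i^2}{\tilde\psi(z_i)}\leq t_j .
\end{align*}
Since $x\log(1+y/x)$ increases in both $x$ and $y$,
\begin{align*}
\psi(z_j)\log\frac{t_{j-1}}{t_j}
=\psi(z_j)\log\left(1+\frac{z_j^2}{\kappa t_j\psi(z_j)}\right)
\leq\tilde\psi(z_j)\log\frac{\tilde t_{j-1}}{\tilde t_j}.
\end{align*}
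Apply Lemma \ref{levels}, taking for $\bw_i$ the part of $\bv'/\sqrt\kappa$ on which $\tilde\psi(z_j)=\lambda_i$. The logarithms telescope within each part, and $A\bv'=-A\bv''$. Hence
\begin{align}
\sum_{j\leq n}\psi(z_j)\log\frac{t_{j-1}}{t_j}\leq
\frac{1+\eta}{\kappa}\sum_{j\leq n}\psi(z_j)+\frac{\norm{A\bv''}_2^2}{\kappa t_n}+\eta . \label{head}
\end{align}

Let $T=\norm{\bv''}_1/\kappa\leq\beta B$, so that $t_n\geq T/\beta+\delta$. Lemma \ref{upper}(b) gives $\norm{A\bv''}_2/\sqrt\kappa\leq T+\xi$ with $\xi=O(\eta^{1/4})$. By the Cauchy--Schwarz inequality,
\begin{align*}
\frac{\norm{A\bv''}_2^2}{\kappa t_n}\leq\beta T+\frac{\xi^2}{\delta}
\leq\frac1\kappa\sum_{j>n}\psi(z_j)+\beta B\sup_{z\leq\eta}\left(\beta-\frac{\psi(z)}z\right)+\frac{\xi^2}{\delta}.
\end{align*}
Finally, $\sum_{j>n}\psi(z_j)\log(t_{j-1}/t_j)\leq\beta\eta\log(B/\delta)$. Add this to (\ref{head}). Every error term tends to zero with $\eta$, uniformly in $\bv$, so a small enough $\eta$ completes the proof.

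\subsection{The Lower Bound}

\begin{proposition}\label{lower}
There are events of probability $1-o(1)$ on which $\Delta_q(A)\geq(c(q)-o(1))\kappa$. Moreover, take any sequence of matrices in these events and of kernel vectors with $\norm{\bv}_1=L\kappa$ and $s_q(\bv)\leq(c(q)+o(1))\kappa$. Then
\begin{align}
\frac1\kappa\sum_{j=1}^Ng(|v_j|)\to\int g\,d\nu \label{empirical}
\end{align}
for every continuous $g$ on $[0,\infty)$ such that $|g(z)|\leq C(z+z^2)$ for some $C$.
\end{proposition}

{\bf Proof.} By a diagonal argument, Proposition \ref{kernel} holds with $B=1+1/\gamma$ and with $\epsilon=\delta$ tending to zero slowly enough. We work on these events. Rescale a nonzero kernel vector $\bv$ so that $t_0=\delta+1/\gamma$ in (\ref{times}). This is possible because $z^2/\psi(z)$ runs continuously from $0$ to $\infty$. Put
\begin{align*}
x=\frac{\norm{\bv}_1}{L\kappa},\qquad y=\frac{\norm{\bv}_q^q}{Q\kappa}.
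\end{align*}
Then $x\leq\beta/(\gamma L)$, and Lemma \ref{moments} gives $s_q(\bv)=c(q)\kappa\,(x^q/y)^{1/a}$.

Define $\zeta(t)=z_j$ for $t_j<t\leq t_{j-1}$. Integrating over each of these intervals and using Proposition \ref{kernel}, we get
\begin{align*}
\int_\delta^{t_0}H(\zeta(t),t)\,dt
&=\sum_j\psi(z_j)\log\frac{t_{j-1}}{t_j}+\frac1\kappa\sum_j\big(f(z_j)-\psi(z_j)\big)\\
&\leq\frac1\kappa\sum_jf(z_j)+\delta=\frac Qa(qx-y)+\delta .
\end{align*}
By Lemma \ref{scalar}(c), the left side is $Q+D+O(\delta)$, where
\begin{align*}
D=\int_\delta^{t_0}\big(H(\zeta(t),t)-W(t)\big)\,dt\geq0 .
\end{align*}
Therefore, uniformly in $\bv$,
\begin{align}
y+aD/Q\leq qx-a+o(1). \label{tangent}
\end{align}
In particular $x\geq a/q-o(1)$. By convexity, $qx-a\leq x^q$, with equality only at $x=1$. Hence $y\leq(1+o(1))x^q$, which is the first claim.

Suppose now that $s_q(\bv)\leq(c(q)+o(1))\kappa$, so that $y\geq x^q-o(1)$. Then (\ref{tangent}) forces $x\to1$ and $D\to0$. By Lemma \ref{scalar}(a), every subsequence has a further subsequence along which $\zeta(t)\to Z(t)$ for almost every $t\in(0,1/\gamma)$. The vector with $\ell_1$ norm $L\kappa$ has magnitudes $z_j/x$, and
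\begin{align*}
\frac1\kappa\sum_jg(z_j/x)=\int_\delta^{t_0}g(\zeta(t)/x)\,\frac{\psi(\zeta(t))}{\zeta(t)^2}\,dt .
\end{align*}
The integrand is uniformly bounded. Bounded convergence and Lemma \ref{scalar}(b) give (\ref{empirical}).

\section{Algorithms}

In this section, we build a kernel vector from its largest entries downwards. The columns are split in advance into a fixed number of disjoint pools of nearly equal size. Each stage uses a new pool.

\subsection{Exhaustive Search for the Plateau}

\begin{lemma}\label{plateau}
From one pool, one can select $n=\lceil u\kappa\rceil$ columns whose sum $\br$ satisfies $\norm{\br}_2^2/\kappa\to\theta u$ in probability.
\end{lemma}

{\bf Proof.} Divide the pool into $n$ groups of equal size $M$, discarding fewer than $n$ columns. Then $\log M=\Lambda+O(\log\Lambda)$, so $M^n=e^{mu/2+o(m)}$. For a selection $\pi$ of one column from each group, let $\mathbf{g}_\pi\sim N(0,\mathrm{I}_m/m)$ be their sum divided by $\sqrt n$. We show that $X=\min_\pi\norm{\mathbf{g}_\pi}_2$ tends to $\sqrt\theta$.

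For fixed $\theta'\in(0,1)$, Cram\'er's theorem gives
\begin{align*}
\mathbb{P}(\norm{\mathbf{g}_\pi}_2^2\leq\theta')=\exp\left(-\frac m2(\theta'-1-\log\theta')+o(m)\right).
\end{align*}
A union bound shows that $X^2>\theta'$ w.h.p.\ for each $\theta'<\theta$. Also, the number $Y$ of selections with $\norm{\mathbf{g}_\pi}_2^2\leq\theta$ has mean $e^{o(m)}$.

If $\pi$ and $\pi'$ share $\alpha n$ columns, corresponding coordinates of $\mathbf{g}_\pi$ and $\mathbf{g}_{\pi'}$ have correlation $\alpha$. Apply Markov's inequality to $\exp(-\frac{ms}2(\norm{\mathbf{g}_\pi}_2^2+\norm{\mathbf{g}_{\pi'}}_2^2))$ with $s>0$. It shows that both selections are counted with probability at most
\begin{align*}
e^{ms\theta}\left((1+s)^2-\alpha^2s^2\right)^{-m/2}.
\end{align*}
Take $s=(1-\alpha/2)x$ with $x=1/\theta-1$. By $(1+\alpha)(2-\alpha)\geq2$ and Taylor's formula,
\begin{align*}
(1+s)^2-\alpha^2s^2\geq1+(2-\alpha)x+\tfrac12(2-\alpha)(1-\alpha)x^2\geq(1+x)^{2-\alpha}.
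\end{align*}
The probability is therefore at most $e^{-(2-\alpha)mu/2}$. There are at most $2^nM^{(2-\alpha)n}$ such pairs. Hence $\mathbb{E}Y^2\leq e^{o(m)}$, and
\begin{align*}
\mathbb{P}(X\leq\sqrt\theta)\geq(\mathbb{E}Y)^2/\mathbb{E}Y^2\geq e^{-o(m)}.
\end{align*}

As a function of the standard Gaussian matrix $\sqrt mA$, the variable $X$ is $m^{-1/2}$-Lipschitz. Thus $\mathbb{P}(|X-\mathbb{E}X|>\epsilon)\leq2e^{-m\epsilon^2/2}$. The last two bounds force $\mathbb{E}X\leq\sqrt\theta+o(1)$, and so $X\to\sqrt\theta$ in probability.

\subsection{Greedy Selection for the Tail}

\begin{lemma}\label{greedy}
Fix $z,d>0$. Let $\br$ be independent of a pool, with $\norm{\br}_2/\sqrt\kappa\to R_0>0$ in probability. W.h.p.\ one can select a set $S$ of $\lceil d\kappa\rceil$ columns from the pool such that, in probability,
\begin{align*}
\frac1\kappa\Big\lVert\br+z\sum_{j\in S}\mathbf{a}_j\Big\rVert_2^2\to(R_0-zd)^2+z^2d .
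\end{align*}
\end{lemma}

{\bf Proof.} Condition on $\br$ and let $\mathbf{e}=-\br/\norm{\br}_2$. Select the first $\lceil d\kappa\rceil$ columns with
\begin{align*}
\sqrt{2\Lambda}-2\leq\sqrt m\,\langle\mathbf{a}_j,\mathbf{e}\rangle\leq\sqrt{2\Lambda}-1 .
\end{align*}
The number of eligible columns is binomial, with mean at least a constant times $me^{\sqrt{2\Lambda}}$. So there are enough of them w.h.p. Each has $\langle\mathbf{a}_j,\mathbf{e}\rangle=(1+o(1))/\sqrt\kappa$, which gives the term $(R_0-zd)^2$.

The components orthogonal to $\mathbf{e}$ are independent of the selection. The squared norm of their sum is distributed as $|S|\chi^2_{m-1}/m$, which gives the term $z^2d$.

\medskip
The last residual is removed by the $\ell_1$ quotient property of Gluskin and Wojtaszczyk \cite[Section 11.3]{fr}. Let $A'$ consist of $N'\geq2m$ independent $N(0,\mathrm{I}_m/m)$ columns. The property states that, with probability tending to one as $m\to\infty$, every $\br\in\mathbb{R}^m$ equals $A'\bw$ for some $\bw$ with
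\begin{align*}
\norm{\bw}_1\leq C_0\sqrt{m/\log(eN'/m)}\,\norm{\br}_2,
\end{align*}
where $C_0$ is absolute. For a pool, this bound is eventually at most $2C_0\sqrt\kappa\,\norm{\br}_2$.

\begin{proposition}\label{construction}
For every $\epsilon>0$, w.h.p.\ $\Delta_q(A)\leq(c(q)+\epsilon)\kappa$.
\end{proposition}

{\bf Proof.} Fix $\eta\in(0,\rho)$ and an integer $J$. Put $h=(\rho-\eta)/J$, $z_i=\rho-(i-1)h$ and $d_i=h\varphi(z_i)$ for $i=1,\dots,J$. Using $J+2$ pools, construct $\bv$ as follows.
\begin{enumerate}
\item Give the coefficient $1$ to the columns of Lemma \ref{plateau}.
\item For $i=1,\dots,J$, apply Lemma \ref{greedy} with $(z_i,d_i)$ to the current vector $\br=A\bv$. Give the selected columns the coefficient $z_i$.
\item Cancel the remaining vector $A\bv$ with the last pool, by the quotient property.
\end{enumerate}
After the $i$-th greedy step, $\norm{A\bv}_2/\sqrt\kappa$ converges in probability to $R_i>0$, where
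\begin{align*}
R_0=R(\rho),\qquad R_i^2=R_{i-1}^2+h\varphi(z_i)(z_i^2-2z_iR_{i-1})+h^2z_i^2\varphi(z_i)^2 .
\end{align*}
Up to its $O(h^2)$ term, this is Euler's scheme for $-y'=\varphi(z)(z^2-2z\sqrt y)$, run downwards from $\rho$. By (\ref{ode}), the solution is $y=R(z)^2$. It is positive on $[\eta,\rho]$, so the right side of the equation is smooth near it. Hence $R_J\to R(\eta)$ as $J\to\infty$.

The final vector lies in $\Ker(A)$, and w.h.p.
\begin{align*}
\frac{\norm{\bv}_1}{\kappa}\leq u+\sum_iz_id_i+2C_0R_J+o(1),\qquad
\frac{\norm{\bv}_q^q}{\kappa}\geq u+\sum_iz_i^qd_i .
\end{align*}
Since $R(0)=0$, the right sides are arbitrarily close to $L$ and $Q$ if we take $\eta$ small and then $J$ large. Lemma \ref{moments} completes the proof.

\subsection{The Exact Constants}

\begin{theorem}\label{main}
Let $A$ be an $m\times N$ Gaussian matrix, where $N/m\to\infty$ and $\kappa=m/(2\log(N/m))\to\infty$. For fixed $q$, in probability,
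\begin{align*}
\frac{\Delta_q(A)}{\kappa}\to c(q)\quad(1<q<2),\qquad\qquad
\frac{\Delta_q(A)^{1-1/q}}{\sqrt\kappa}\to1\quad(2\leq q\leq\infty).
\end{align*}
\end{theorem}

{\bf Proof.} Propositions \ref{lower} and \ref{construction} give the first limit. The second needs only standard tools, and we include it for completeness.

Gordon's theorem \cite{gordon} implies that $\Ker(A)$ w.h.p.\ misses a closed subset $T$ of the unit sphere if $\mathbb{E}\sup_{\bv\in T}\langle\mathbf{g},\bv\rangle\leq(1-\epsilon')\sqrt m$. Here $\epsilon'>0$ is fixed and $\mathbf{g}\sim N(0,\mathrm{I}_N)$. Let $T$ consist of the unit vectors with $\norm{\bv}_1\leq(1-\epsilon)\sqrt\kappa$. On $T$,
\begin{align*}
\langle\mathbf{g},\bv\rangle\leq\sqrt{2\Lambda}\,\norm{\bv}_1+\norm{(|\mathbf{g}|-\sqrt{2\Lambda})_+}_2 .
\end{align*}
The first term is at most $(1-\epsilon)\sqrt m$. The second has mean square $O(Ne^{-\Lambda}\Lambda^{-3/2})=o(m)$. So w.h.p.\ all kernel vectors satisfy $\norm{\bv}_1\geq(1-\epsilon)\sqrt\kappa\,\norm{\bv}_2\geq(1-\epsilon)\sqrt\kappa\,\norm{\bv}_q$.

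Conversely, give one column the coefficient $\sqrt\kappa$. Apply Lemma \ref{greedy} with $z=\eta$ and $d=1/\eta$, and then the quotient property. The resulting kernel vector has $\norm{\bv}_q\geq\sqrt\kappa$ and $\norm{\bv}_1\leq(1+2C_0\sqrt\eta+o(1))\kappa$. Letting $\eta\to0$ completes the proof.

\medskip
Theorem \ref{main} and the second part of Proposition \ref{lower} yield the shape of the minimizers.

\begin{theorem}\label{shape}
In the setting of Theorem \ref{main}, let $1<q<2$. Let $\bv$ be any vector attaining $\Delta_q(A)$, scaled so that $\norm{\bv}_1=L\kappa$. Then (\ref{empirical}) holds in probability for every continuous $g$ with $|g(z)|\leq C(z+z^2)$.
\end{theorem}

\noindent{\bf Remark.} The limit in Theorem \ref{shape} cannot depend on the chosen root of (\ref{root}), except through a dilation. Its atom has mass $u$, which determines $\theta$, so the root is unique. Moreover, taking $g(z)=z^2$ and using Theorem \ref{main} at $q=2$ gives $L^2/\int z^2d\nu\geq1$. H\"older's inequality is strict for $\nu$, and hence $c(q)>1$ for all $1<q<2$.

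\medskip
\noindent{\bf Remark.} In geometric terms, for $1<q<2$ a uniformly random section of the unit $\ell_1$ ball of codimension $m$ has $\ell_q$ radius
\begin{align*}
(1+o(1))\left(\frac{2\log(N/m)}{c(q)\,m}\right)^{1-1/q}
\end{align*}
w.h.p. This is also an upper bound for the corresponding Gelfand width.

\medskip
\noindent{\bf Remark.} Only the plateau requires exhaustive search. One may instead take $\omega=b$ in the definition of $R$, take any $\rho$ close to $1$, and start from a single column with coefficient $R(\rho)\sqrt\kappa$. The two integrals in the proof of Lemma \ref{moments} then give moments tending to $b/2$ and $b^2/(2q)$. Steps 2 and 3 thus reach $s_q(\bv)\leq(\bar c(q)+\epsilon)\kappa$ by greedy selection and one linear program, where $\bar c(q)=\frac b2(q/b)^{1/a}$.

\section{Choice of the Exponent}

We return to the recovery condition of \cite{zhou}. Put $c(2)=1$, and let $C_q=2^{(2q-1)/(q-1)}/c(q)$ for $1<q\leq2$.

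\begin{corollary}\label{threshold}
In the setting of Theorem \ref{main}, let $m_q=C_q\,k\log(N/m)$ for $1<q\leq2$, and $m_q=8k^{2-2/q}\log(N/m)$ for $q>2$. For fixed $\epsilon>0$, condition (\ref{condition}) holds w.h.p.\ if $m\geq(1+\epsilon)m_q$, and fails w.h.p.\ if $m\leq(1-\epsilon)m_q$. Moreover, $C_2=8$ and $C_{5/3}<6.2$.
\end{corollary}

{\bf Proof.} The thresholds follow by substituting Theorem \ref{main} into (\ref{condition}). For $q=5/3$, the difference of the two sides of (\ref{root}) changes sign on $[0.749,0.752]$. On this interval $u>0.037$, $\rho>0.641$ and $\gamma>0.868$. Then (\ref{constant}) gives $c(5/3)>1.83$, so $C_{5/3}<2^{7/2}/1.83<6.2$.

\begin{table}[h!]
\centering
\begin{tabular}{c|cccccc}
\hline
$q$ & $5/4$ & $3/2$ & $5/3$ & $7/4$ & $9/5$ & $2$\\
\hline\hline
$\theta$ & 0.469 & 0.633 & 0.750 & 0.811 & 0.848 & --\\
$\rho$ & 0.585 & 0.622 & 0.643 & 0.653 & 0.658 & --\\
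$c(q)$ & 2.878 & 2.243 & 1.860 & 1.671 & 1.557 & 1\\
$\bar c(q)$ & 2.894 & 2.250 & 1.863 & 1.674 & 1.559 & 1\\
$C_q$ & 22.24 & 7.13 & 6.08 & 6.03 & 6.11 & 8\\
\hline
\end{tabular}
\caption{Numerical values obtained from (\ref{root}) and (\ref{constant}).}
\label{values}
\end{table}

Table \ref{values} suggests that the best exponent is near $7/4$, where about a quarter of the measurements required by $q=2$ are saved. Exponents above $2$ lose a power of $k$. The tabulated constants remain above the value $2e\approx5.44$ of \cite{dt}. Thus Corollary \ref{threshold} gives the threshold of the spherical section condition, and recovery itself can succeed with fewer measurements.

\section{Conclusion}
In this paper, we determined the spherical section constants of highly undersampled Gaussian matrices for every exponent, together with the extremal vectors for $1<q<2$. The free exponent introduced in \cite{zhou} gives a real gain over $q=2$, and the gain comes from exponents below $2$.

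Our results are limits without rates, and they do not cover a fixed ratio $m/N$. We also leave open whether some other matrix has a constant larger than $c(q)$, and whether an efficient algorithm can go below the greedy value $\bar c(q)$.

\end{document}
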